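# A Monge–Ampère Criterion for the Step Sizes of an Inertial Forward–Backward Algorithm with Line Search, with Applications

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial forward–backward algorithm of Chumpungam, Sarnmeta and Suantai needs no Lipschitz constant, but its convergence theorem assumes that the computed step sizes stay away from zero. We determine when this holds for almost all data in the problem $\min_x \ell(Ax-b)+g(x)$ on $\mathbb R^d$, where $\ell$ is a differentiable convex loss on $\mathbb R^m$ with a unique minimizer. Suppose that the Monge–Ampère measure of $\ell+\frac12\|\cdot\|^2$ is absolutely continuous and that the convex regularizer $g$ has a closed domain and at most one minimizer. Then, for almost every solvable instance, the step sizes are bounded below and the iterates converge linearly, even if $\nabla\ell$ is nowhere Hölder continuous. For the $\ell_1$ regularizer with $d\ge m$, absolute continuity is also necessary for the step size bound. We further study linear perturbations of an arbitrary differentiable convex function. For $d\ge2$ and almost every solvable perturbation, the algorithm without inertia converges at a locally uniform linear rate if and only if the function is twice differentiable at the minimizer. This equivalence fails for $d=1$.

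**Keywords:** convex minimization problems; forward–backward algorithm; line search; linear convergence; Monge–Ampère measure; LASSO

## 1. Introduction

Many models in regression, classification and image restoration lead to the problem

$$\min_{x\in\mathbb R^d}\ F(x):=f(x)+g(x). \tag{1}$$

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex and differentiable, so that $\nabla f$ is continuous. The function $g$ is proper, lower semicontinuous and convex, with a closed domain. In applications, one typically has

$$f(x)=\ell(Ax-b),\qquad A\in\mathbb R^{m\times d},\quad b\in\mathbb R^m. \tag{2}$$

We call $(A,b)$ the *data*. A *loss* is a differentiable convex function $\ell:\mathbb R^m\to\mathbb R$ whose only minimizer is $0$.

The classical forward–backward algorithm requires a Lipschitz constant of $\nabla f$. Bello Cruz and Nghia [2] replaced this constant with a line search; see also Salzo [3]. Kankam et al. [4] proposed a line search that examines two consecutive steps. Chumpungam, Sarnmeta and Suantai [1] relaxed that test and added inertia. They proved convergence under the following conditions on the step sizes $\gamma_n$ and the inertial parameters $\beta_n$:

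**C1.** $\inf_n\gamma_n>0$.

**C2.** $\beta_n\ge0$ and $\sum_n\beta_n<+\infty$.

The user can enforce C2, but the line search decides whether C1 holds. For their one-step search, Bello Cruz and Nghia [2] derived such a bound from local Lipschitz continuity of $\nabla f$, and showed that it can fail otherwise. Local Lipschitz continuity is also assumed in the linear convergence results of Bello-Cruz, Li and Nghia [5] and of Jia, Kanzow and Mehlitz [6]. This raises a question: *does C1 bring the Lipschitz assumption back, and if not, for which losses does it hold for almost all data?*

The answer involves the Monge–Ampère measure $\mu_f(Y):=|\nabla f(Y)|$, where $Y$ is a Borel set and $|\cdot|$ is Lebesgue measure. The relevant condition is:

**(N)** The Monge–Ampère measure of $\ell+\frac12\|\cdot\|^2$ is absolutely continuous. Equivalently, $I+\nabla\ell$ maps null sets to null sets.

If (N) holds and $g$ has at most one minimizer, we obtain C1 and linear convergence for almost all solvable data (Theorem 2). No modulus of continuity and no growth condition is assumed. If (N) fails, $g=\lambda\|\cdot\|_1$ and $d\ge m$, then there is a set of data of positive measure on which C1 fails for every non-terminating run, and such runs exist (Theorem 3).

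Step sizes tending to zero do not by themselves exclude linear convergence. We therefore also characterize the rate, for $g=-\langle c,\cdot\rangle$ and without inertia. For $d\ge2$, the set of $c\in\nabla f(\mathbb R^d)$ for which a locally uniform linear rate fails has measure exactly equal to the singular mass of $\mu_f$ (Theorem 4).

Generic properties of minimizers have a long history. Generic quadratic growth under linear perturbations follows from Mignot's theorem [7]. Arguments of Sard type on subdifferential graphs appear in Drusvyatskiy and Lewis [8] and, for semi-algebraic problems, in Drusvyatskiy, Ioffe and Lewis [9]. The latter also observe that singular functions obstruct generic strong regularity. Our Lemma 7 adapts these ideas, using Minty's parametrization; see [10]. Theorem 4 rests on a pointwise version of the length–area argument for quasiconformal mappings [11]. Kovalev and Maldonado [12] studied convex functions whose gradients are quasiconformal. In our setting, the distortion is controlled only at the points of a measurable set.

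Section 2 states the algorithm and the tools we cite. Section 3 contains the theorems and their proofs. Section 4 treats separable losses and gives examples, and Section 5 concludes.

## 2. Preliminaries

Fix $\sigma>0$, $\theta\in(0,1)$ and $\delta\in(0,\frac18)$, and put $T_\alpha:=\operatorname{prox}_{\alpha g}(I-\alpha\nabla f)$. The fixed points of $T_\alpha$ are the solutions of (1). We write $\mathbb B(x,t)$ for a closed ball and $\omega$ for the volume of the unit ball of $\mathbb R^d$.

The following are Line Search 3 and Algorithm 9 of [1].

> **Algorithm 1.** Given $y\in\operatorname{dom}g$, output the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that
> $$\alpha\big(\|\nabla f(T_\alpha^2y)-\nabla f(T_\alpha y)\|+\|\nabla f(T_\alpha y)-\nabla f(y)\|\big)\le2\delta\big(\|T_\alpha^2y-T_\alpha y\|+\|T_\alpha y-y\|\big). \tag{3}$$
> Denote this output by $\Gamma(y)$.

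> **Algorithm 2.** Given $x_0,x_1\in\operatorname{dom}g$, compute for $n\ge1$:
> $$y_n=\operatorname{proj}_{\operatorname{dom}g}\big(x_n+\beta_n(x_n-x_{n-1})\big),\quad \gamma_n=\Gamma(y_n),\quad z_n=T_{\gamma_n}y_n,\quad x_{n+1}=T_{\gamma_n}z_n .$$

A *run* is a sequence generated by Algorithm 2 under C2. The next two inequalities are (6) and (7) of [1]. Their derivation does not use C1.

**Lemma 1** ([1]). *For every solution $x^*$ and every run,*

$$\|x_{n+1}-x^*\|^2\le\|y_n-x^*\|^2-(1-8\delta)\big(\|z_n-y_n\|^2+\|x_{n+1}-z_n\|^2\big), \tag{4}$$

$$\|y_n-x^*\|\le(1+\beta_n)\|x_n-x^*\|+\beta_n\|x_{n-1}-x^*\|. \tag{5}$$

In particular, $x_n$ and $y_n$ stay within distance $R_0\prod_j(1+2\beta_j)$ of $x^*$, where $R_0:=\max\{\|x_0-x^*\|,\|x_1-x^*\|\}$. By (4), $\{z_n\}$ is bounded as well.

**Lemma 2** ([2,5]). *For $y\in\operatorname{dom}g$, we have $T_\alpha y\to y$ as $\alpha\downarrow0$, and $\|T_\alpha y-y\|/\alpha$ is nonincreasing in $\alpha$.*

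**Definition 1.** A solution $x^*$ *satisfies the error bound* if, for every $R>0$, there is $\kappa>0$ such that

$$\|x-x^*\|\le\kappa\|v\|\quad\text{for all }x\in\mathbb B(x^*,R),\ v\in\partial F(x). \tag{6}$$

It suffices to check (6) for $(x,v)$ near $(x^*,0)$. Indeed, $x^*$ is then an isolated solution, hence the only one. If $\{x_j\}$ is bounded, $v_j\in\partial F(x_j)$ and $\|x_j-x^*\|>j\|v_j\|$, then $v_j\to0$. Since the graph of $\partial F$ is closed, $x_j\to x^*$, which contradicts the local inequality.

We also need three results from measure theory.

**Lemma 3** (Rademacher's theorem and the area formula [13]). *Let $\Phi$ be a locally Lipschitz map from an open subset of $\mathbb R^k$ to $\mathbb R^k$. Then $\Phi$ is differentiable almost everywhere. A measurable set $Y$ has $|\Phi(Y)|=0$ if and only if $\det D\Phi=0$ almost everywhere on $Y$.*

**Lemma 4** (Mignot's theorem [7,10], applied to $\nabla f$ and its inverse). *The map $\nabla f$ is differentiable almost everywhere. Almost every $c\in\nabla f(\mathbb R^d)$ is an interior point of $\nabla f(\mathbb R^d)$, has a single preimage $X(c)$, and admits a matrix $J(c)$ with*

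$$x-X(c)=J(c)(\nabla f(x)-c)+o(\|\nabla f(x)-c\|)\quad\text{as }\nabla f(x)\to c. \tag{7}$$

**Lemma 5** (Kolmogorov's inequality [14]). *Let $\nu$ be a finite measure on $\mathbb R^d$, and put $\mathcal M\nu(p):=\sup_{t>0}\nu(\mathbb B(p,t))/(\omega t^d)$. For $0<\rho<1$ and measurable $Y$,*

$$\int_Y(\mathcal M\nu)^\rho\le C_{d,\rho}\,|Y|^{1-\rho}\,\nu(\mathbb R^d)^\rho .$$

## 3. Main Results

We begin with the standard passage from an error bound to a linear rate (compare [5]), adapted to Algorithm 2.

**Lemma 6.** *Suppose that $x^*$ satisfies the error bound and that a run has $\gamma_n\ge\gamma>0$. Then $\|x_n-x^*\|\le Cq^nR_0$ for some $q<1$. For a given problem, $C$ and $q$ depend only on $\delta$, $\gamma$ and upper bounds for $R_0$ and $\sum_n\beta_n$.*

**Proof.** For all $y$ and $\alpha>0$,

$$\frac{y-T_\alpha y}{\alpha}+\nabla f(T_\alpha y)-\nabla f(y)\in\partial F(T_\alpha y). \tag{8}$$

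Put $s_n=\|z_n-y_n\|+\|x_{n+1}-z_n\|$. By (3), the vector in (8) with $y=y_n$ and $\alpha=\gamma_n$ has norm at most $2s_n/\gamma$. Applying (6) on a ball containing $\{z_n\}$, we get $\|y_n-x^*\|\le(1+2\kappa/\gamma)s_n$. Hence (4) gives

$$\|x_{n+1}-x^*\|\le q\|y_n-x^*\|,\qquad q^2:=1-\frac{1-8\delta}{2(1+2\kappa/\gamma)^2}\in(\tfrac12,1).$$

By (5), the numbers $e_n=q^{-n}\|x_n-x^*\|$ satisfy $e_{n+1}\le(1+3\beta_n)\max\{e_n,e_{n-1}\}$. The conclusion follows from C2. ∎

Our first theorem replaces Lipschitz continuity on a neighborhood by differentiability at one point.

**Theorem 1.** *Suppose that $x^*$ satisfies the error bound and that $\nabla f$ is differentiable at $x^*$, with derivative $H$. Then $\Gamma$ is bounded away from zero on bounded subsets of $\operatorname{dom}g$. Every run satisfies C1 and converges R-linearly to $x^*$, and*

$$\liminf_{n\to\infty}\gamma_n\ge\min\{\sigma,\,2\delta\theta/\|H\|\}.$$

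**Proof.** Write $a=\|T_\alpha y-y\|$ and $a'=\|T_\alpha^2y-T_\alpha y\|$.

First, let $\alpha$ be the largest trial step with $\alpha\|H\|<2\delta$, so that $\alpha\ge\min\{\sigma,2\delta\theta/\|H\|\}$. Let $e=\|y-x^*\|\to0$. Since the proximal map is nonexpansive, $T_\alpha y$ and $T_\alpha^2y$ lie within $O(e)$ of $x^*$. Expanding $\nabla f$ at $x^*$ gives

$$\|\nabla f(T_\alpha y)-\nabla f(y)\|\le\|H\|a+o(e),\qquad \|\nabla f(T_\alpha^2y)-\nabla f(T_\alpha y)\|\le\|H\|a'+o(e).$$

By (6) and (8),

$$e\le a+\kappa\big(a/\alpha+\|H\|a+o(e)\big),$$

so $e=O(a)$. The left side of (3) is therefore at most $\alpha\|H\|(a+a')+o(a)$. Thus (3) holds, and $\Gamma(y)\ge\alpha$, for all $y\in\operatorname{dom}g$ near $x^*$.

Next, fix $y\in\operatorname{dom}g\setminus\{x^*\}$ and let $\alpha\downarrow0$. By Lemma 2, $a\to0$ and $a/\alpha\ge\|T_\sigma y-y\|/\sigma>0$. Also,

$$a'\le a+\alpha\|\nabla f(T_\alpha y)-\nabla f(y)\|\to0 .$$

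The left side of (3) is thus $o(\alpha)$, so (3) is strict for some trial step. By continuity, that step also passes the test at all nearby points.

Hence $\Gamma$ is locally bounded away from zero on the closed set $\operatorname{dom}g$, and compactness proves the first assertion. The others follow from Lemmas 1 and 6 and the bound near $x^*$. ∎

We now turn to the model (2). Put

$$P=\operatorname{prox}_\ell,\qquad p(u)=u-P(u),\qquad Q=\operatorname{prox}_g,\qquad s(w)=w-Q(w).$$

The Lipschitz maps $u\mapsto(P(u),p(u))$ and $w\mapsto(Q(w),s(w))$ parametrize the graphs of $\nabla\ell$ and $\partial g$. The map $P$ is a homeomorphism with inverse $I+\nabla\ell$. It is also a gradient, so $DP(u)$ is symmetric wherever it exists. Define

$$U_0:=\{u: DP(u)\text{ exists and is singular}\}.$$

Then **(N) holds if and only if $|U_0|=0$.** Indeed, $P(U_0)$ is null by Lemma 3, so (N) forces $U_0$ to be null. Conversely, if $U_0$ is null, Lemma 3 shows that $P^{-1}(Y)$ is null for every Borel null set $Y$.

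Define

$$\Psi_A(u,w):=\big(AQ(w)-P(u),\ A^{\mathsf T}p(u)+s(w)\big). \tag{9}$$

Given $v\in\partial F(x)$, set

$$r=Ax-b,\qquad u=r+\nabla\ell(r),\qquad w=x+v-A^{\mathsf T}\nabla\ell(r).$$

Then $x=Q(w)$ and $\Psi_A(u,w)=(b,v)$. Conversely, if $\Psi_A(u,w)=(b,0)$, then $Q(w)$ is a solution with associated pair $(u,w)$. We call a solution *regular* if, at its pair $(u,w)$, the maps $P$ and $Q$ are differentiable and $D\Psi_A$ is invertible.

**Lemma 7.** *Let $\ell$ be a loss, and let $g$ have at most one minimizer.*

(i) *A regular solution satisfies the error bound.*

(ii) *Let $Z\subset\mathbb R^m$ be null. For almost every $(A,b)$, every solution is regular and has $u\notin Z$.*

**Proof.** (i) Let $(u^*,w^*)$ be the pair of $x^*$. The pair $(u,w)$ depends continuously on $(x,v)$. For $(x,v)$ near $(x^*,0)$, invertibility of $D\Psi_A(u^*,w^*)$ therefore gives

$$\|x-x^*\|\le\|w-w^*\|\le\kappa\|\Psi_A(u,w)-\Psi_A(u^*,w^*)\|=\kappa\|v\|.$$

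(ii) Suppose that a solution $x$ has $p(u)=0$. Then $Ax=b$ and $s(w)=0$, so $x$ is the minimizer of $g$. Such data form a null set.

Now fix an index $i$, and let $A'$ consist of the rows of $A$ other than the $i$th. On the open set of triples $(u,w,A')$ with $p_i(u)\ne0$, the equation $A^{\mathsf T}p(u)+s(w)=0$ determines the missing row. Setting $b=AQ(w)-P(u)$, we obtain a locally Lipschitz map

$$\Phi_i(u,w,A'):=(A,b)$$

between spaces of the same dimension $md+m$. It is differentiable whenever $DP(u)$ and $DQ(w)$ exist. Differentiating the identity $\Psi_A(u,w)=(b,0)$ in a direction $(\xi,\zeta,\dot A')$ gives

$$D\Psi_A(\xi,\zeta)+\big(\dot AQ(w),\dot A^{\mathsf T}p(u)\big)=(\dot b,0).$$

Since $p_i(u)\neq0$, we have $(\dot A,\dot b)=0$ exactly when $\dot A'=0$ and $D\Psi_A(\xi,\zeta)=0$. Thus $D\Phi_i$ is invertible if and only if $D\Psi_A$ is.

Consequently, the triples that give a nonregular solution, or have $u\in Z$, lie in the union of a null set and the critical set of $\Phi_i$. Their image is null by Lemma 3. Taking the union over $i$ proves (ii). ∎

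**Theorem 2.** *Let $\ell$ be a loss satisfying (N), and let $g$ have at most one minimizer. For almost every $(A,b)$ such that (1)–(2) has a solution, that solution is unique, and every run satisfies C1 and converges to it R-linearly.*

**Proof.** Apply Lemma 7 with $Z=U_0$. For almost all solvable data, the solution $x^*$ satisfies the error bound and $DP(u)$ is invertible. The continuous inverse $I+\nabla\ell$ of $P$ is then differentiable at $P(u)=Ax^*-b$. Hence $\nabla f$ is differentiable at $x^*$, and Theorem 1 applies. ∎

Next, we show that the $\ell_1$ regularizer detects every failure of (N). A run *terminates* if $x_n$ equals the solution for all large $n$.

**Theorem 3.** *Let $\ell$ be a loss that does not satisfy (N). Let $d\ge m$ and $g=\lambda\|\cdot\|_1$ with $\lambda>0$. There is a set of data of positive measure on which the solution $x^*$ is unique and nonzero, and the following hold.*

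(i) *Every run that satisfies C1 terminates.*

(ii) *Suppose that the $\beta_n$ are all zero or all positive. If $x_0$ and $x_1\ne x^*$ are sufficiently close to $x^*$ and have the same support as $x^*$, then the run does not terminate. It therefore violates C1.*

**Proof.** We have $|U_0|>0$, and $p(u)=0$ only for $u=0$. Hence there are an index $i$, an integer $k$ with $1\le k\le m\le d$, and a Borel set $U_1\subset U_0$ of positive measure on which $p_i(u)\ne0$ and $\dim\ker DP(u)=k$.

*Step 1: the data.* Let $V=\mathbb R^k\times\{0\}\subset\mathbb R^d$. Let $\Pi_V$ and $\Pi_0$ be the orthogonal projections onto $V$ and $\ker DP(u)$. On the open set

$$W=\{w:\ w_j>\lambda\text{ for }j\le k,\ |w_j|<\lambda\text{ for }j>k\},$$

we have $DQ=\Pi_V$, $s_j(w)=\lambda$ for $j\le k$, and $|s_j(w)|<\lambda$ for $j>k$.

Fix $(u,w)\in U_1\times W$, and let $(A,b)=\Phi_i(u,w,A')$. As $A'$ varies, the first $k$ columns of $A$ range independently over the affine hyperplane $\{a:\langle a,p(u)\rangle=-\lambda\}$, which spans $\mathbb R^m$. The determinant of

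$$\Pi_0A:V\to\ker DP(u)$$

is therefore a nonzero polynomial in $A'$. For almost every $A'$, this map and its adjoint $\Pi_VA^{\mathsf T}:\ker DP(u)\to V$ are isomorphisms.

For such a triple, suppose that $D\Psi_A(\xi,\zeta)=0$, that is,

$$A\Pi_V\zeta=DP(u)\xi,\qquad A^{\mathsf T}(I-DP(u))\xi+(I-\Pi_V)\zeta=0 .$$

Applying $\Pi_0$ to the first equation gives $\Pi_V\zeta=0$, and hence $\xi\in\ker DP(u)$. Applying $\Pi_V$ to the second gives $\xi=0$, and then $\zeta=0$. Thus $D\Psi_A$ and $D\Phi_i$ are invertible.

By Fubini's theorem and Lemma 3, these triples produce a set of data of positive measure. Fix such data. The solution $x^*=Q(w)$ has support $\{1,\dots,k\}$ and satisfies the error bound by Lemma 7.

*Step 2: infinite curvature along $V$.* Put $G(x)=\Pi_V(\nabla f(x)-\nabla f(x^*))$. We claim that

$$\frac{\|G(x)\|}{\|x-x^*\|}\to\infty\quad\text{as }x\to x^*\text{ in }V\setminus\{x^*\}. \tag{10}$$

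Let $\xi=(I+\nabla\ell)(Ax-b)-u$. Then $\xi\to0$, and

$$A(x-x^*)=P(u+\xi)-P(u)=DP(u)\xi+o(\|\xi\|).$$

Applying $\Pi_0$ gives $\|x-x^*\|=o(\|\xi\|)$. Hence $DP(u)\xi=o(\|\xi\|)$, so $\xi=\Pi_0\xi+o(\|\xi\|)$. It follows that

$$G(x)=\Pi_VA^{\mathsf T}\big(\xi-A(x-x^*)\big)=\Pi_VA^{\mathsf T}\Pi_0\xi+o(\|\xi\|).$$

The norm of this vector is at least a fixed positive multiple of $\|\xi\|$, which proves (10).

We have $\partial_jf(x^*)=-\lambda$ for $j\le k$ and $|\partial_jf(x^*)|<\lambda$ for $j>k$. The soft-thresholding formula therefore gives

$$T_\alpha y=y-\alpha G(y)\quad\text{for all }y\in V\text{ near }x^*\text{ and all }\alpha\in(0,\sigma]. \tag{11}$$

*Step 3: proof of (i).* Suppose that $\gamma_n\ge\gamma>0$. By Lemmas 1 and 6, $x_n,y_n,z_n\to x^*$. For $j>k$ and large $n$,

$$|(z_n)_j-\gamma_n\partial_jf(z_n)|<\gamma_n\lambda .$$

Thus $x_n$, and then $y_n$, eventually lie in $V$. By (4) and (11),

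$$\sqrt{1-8\delta}\,\gamma\|G(y_n)\|\le\|y_n-x^*\|.$$

In view of (10), $y_n=x^*$ for all large $n$. Hence the run terminates.

*Step 4: proof of (ii).* By Lemma 1 and (11), the whole run stays in $V$ and close to $x^*$. Put

$$D_n=\|G(z_n)-G(y_n)\|+\|G(x_{n+1})-G(z_n)\|.$$

By (3) and (11),

$$D_n\le2\delta(\|G(y_n)\|+\|G(z_n)\|)\le2\delta(2\|G(y_n)\|+D_n).$$

Since $\delta<\frac18$, this gives

$$D_n\le\tfrac23\|G(y_n)\|. \tag{12}$$

By (10) and (12), $y_n\ne x^*$ implies $x_{n+1}\ne x^*$. If $n$ were the last index with $x_n\ne x^*$, we would therefore have $y_n=y_{n+1}=x^*$. The equality $y_n=x^*$ forces $\beta_n>0$, while $y_{n+1}=x^*$ forces $\beta_{n+1}=0$. This contradicts the assumption on $\{\beta_n\}$. ∎

It remains to ask whether a linear rate can survive where $\nabla f$ is not differentiable. We use a pointwise analogue of the roundness studied in [12].

**Definition 2.** A point $x^*$ is *round* if, for some integer $K\ge1$,

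$$\|\nabla f(x')-\nabla f(x^*)\|\le K\|\nabla f(x)-\nabla f(x^*)\|\quad\text{whenever }\|x'-x^*\|\le\|x-x^*\|\le1/K. \tag{13}$$

**Lemma 8.** *Let $d\ge2$. For almost every $c\in\nabla f(\mathbb R^d)$, if $X(c)$ is round, then $\nabla f$ is differentiable at $X(c)$.*

**Proof.** Let $c$ be as in Lemma 4, with $X(c)$ round. If $J(c)$ is invertible, then (7) and the continuity of $\nabla f$ give the conclusion.

The matrix $J(c)$ cannot be both singular and nonzero. Otherwise, choose unit vectors $e_0,e_1$ with $J(c)e_0=0\ne J(c)e_1$. For small $t>0$, choose $x,x'$ with $\nabla f(x)=c+te_1$ and $\nabla f(x')=c+2Kte_0$. By (7), $\|x'-X(c)\|\le\|x-X(c)\|\le 1/K$. Then (13) gives $2Kt\le Kt$, which is false.

It remains to show that the points $c$ with $J(c)=0$ and $X(c)$ round form a null set. This set is measurable, because (13) defines a closed set of points $x^*$ for each $K$. Suppose that it is not null. Then it contains a compact set $E$ of positive measure on which one value of $K$ works. Let $c_0\in E$ be a density point of $E$.

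For $c\in E$ and Borel sets $Y$, define

$$h_c(t)=\max\{\|x-X(c)\|:\ \|\nabla f(x)-c\|\le t\},\qquad \nu(Y)=|(\nabla f)^{-1}(Y)|,$$

and write $h=h_{c_0}$. Continuity of $\nabla f$ gives $h(t)>0$.

Below, $t$ is small, all points of $E$ are within $O(t)$ of $c_0$, and all radii $s$ are $O(t)$. By (7) at $c_0$, the maxima involved exist and are less than $1/K$. By (13), $\nabla f$ maps $\mathbb B(X(c),h_c(s))$ into $\mathbb B(c,Ks)$. Hence, for $c,c'\in E$,

$$\|c'-c\|>Ks\ \Longrightarrow\ \|X(c')-X(c)\|>h_c(s), \tag{14}$$

$$\omega\,h_c(s)^d\le\nu(\mathbb B(c,Ks)). \tag{15}$$

*Step 1: a doubling property.* Let $\eta=1/(8K)$. We claim that $h(t)\le2h((1-\eta)t)$ for small $t$.

Let $x$ attain $h(t)$, and put $p=\nabla f(x)$. The claim is immediate if $\|p-c_0\|\le(1-\eta)t$. Otherwise, let $p'$ be the point of $[c_0,p]$ at distance $2\eta t$ from $p$. By density, there is $c\in E$ with $\|c-p'\|\le\eta t$. Then

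$$\|c-p\|\le3\eta t,\qquad 3K\eta t<(1-4\eta)t\le\|c-c_0\|\le(1-\eta)t .$$

By (14),

$$\|x-X(c)\|\le h_c(3\eta t)<\|X(c)-X(c_0)\|\le h((1-\eta)t).$$

The triangle inequality proves the claim.

Let $\Lambda=2(K+1)^2$, and let $\nu_t$ be the restriction of $\nu$ to $\mathbb B(c_0,\Lambda t)$. Iterating the claim gives

$$\nu_t(\mathbb R^d)^{1/d}\le\omega^{1/d}h(\Lambda t)\le Ch(t). \tag{16}$$

Here and below, $C$ depends only on $K$ and $d$.

*Step 2: an estimate on segments.* Fix a unit vector $e$, and put $\tau=(2K+1)t$. Suppose that $c\in\mathbb B(c_0,t)$ and $c'=c+\tau e$ both belong to $E$. By (14) and the inclusion $\mathbb B(c_0,t)\subset\mathbb B(c,2t)$,

$$\|X(c')-X(c)\|>h_c(2t)\ge h(t)/2 .$$

Call the components $(c_1,c_2)$ of $[c,c']\setminus E$ *gaps*. Then

$$\|X(c')-X(c)\|\le\sum_{\text{gaps}}\|X(c_2)-X(c_1)\| .$$

To see this, take the component of $X$ in the direction of $X(c')-X(c)$, and extend it from $E\cap[c,c']$ affinely across each gap. The result is a continuous real function on $[c,c']$. Its derivative relative to $E$ vanishes at every point of $E\cap[c,c']$, so it maps this set to a null set. By the intermediate value theorem, the images of the gaps cover almost all of an interval of length $\|X(c')-X(c)\|$.

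Let a gap have length $s$, and let $p$ be any of its points. The ball $\mathbb B(c_1,Ks)$ lies in both $\mathbb B(c_0,\Lambda t)$ and $\mathbb B(p,(K+1)s)$. Thus (15) gives

$$\|X(c_2)-X(c_1)\|\le h_{c_1}(s)\le(K+1)s\,(\mathcal M\nu_t(p))^{1/d}.$$

Averaging over each gap and summing, we obtain the line integral bound

$$\frac{h(t)}2\le(K+1)\int_{[c,c']\setminus E}(\mathcal M\nu_t)^{1/d}. \tag{17}$$

*Step 3: averaging the segments.* Let $Y_t=\mathbb B(c_0,(2K+2)t)\setminus E$. By density, $|Y_t|=o(t^d)$. In particular, the points $c$ admitted in Step 2 fill at least half of $\mathbb B(c_0,t)$. Integrate (17) over these points. Fubini's theorem, Lemma 5 with $\rho=1/d<1$, and (16) give

$$t^dh(t)\le Ct\int_{Y_t}(\mathcal M\nu_t)^{1/d}\le Ct\,|Y_t|^{1-1/d}h(t)=o(t^d)\,h(t).$$

This contradicts $h(t)>0$. ∎

**Theorem 4.** *Let $d\ge2$, let $f$ be any differentiable convex function on $\mathbb R^d$, and let $g=-\langle c,\cdot\rangle$. For almost every $c\in\nabla f(\mathbb R^d)$, the solution $x^*$ is unique and the following are equivalent.*

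(i) *$\nabla f$ is differentiable at $x^*$.*

(ii) *$\Gamma$ is bounded away from zero on a neighborhood of $x^*$.*

(iii) *There are $\varepsilon,C>0$ and $q\in(0,1)$ such that every run with $\beta_n\equiv0$ and $\|x_1-x^*\|<\varepsilon$ satisfies $\|x_n-x^*\|\le Cq^n\|x_1-x^*\|$ for all $n\ge1$.*

*The set of $c\in\nabla f(\mathbb R^d)$ for which these conditions fail has Lebesgue measure equal to the total mass of the singular part of $\mu_f$.*

**Proof.** Take $c$ as in Lemmas 4 and 8. By (7), $x^*=X(c)$ satisfies the error bound. Theorem 1 gives (i) ⇒ (ii), and Lemmas 1 and 6 give (ii) ⇒ (iii).

Assume (iii), and put $G=\nabla f-c$. Now $T_\alpha=I-\alpha G$ and $y_n=x_n$, so (12) holds by the same calculation as before. In particular, $\|G(x_{n+1})\|\ge\frac13\|G(x_n)\|$. Convexity and (12) also give

$$F(x_n)-F(z_n)\ge\gamma_n\langle G(z_n),G(x_n)\rangle\ge\tfrac13\|G(x_n)\|\,\|z_n-x_n\|,$$

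$$F(z_n)-F(x_{n+1})\ge\gamma_n\langle G(x_{n+1}),G(z_n)\rangle\ge\tfrac13\|G(x_n)\|\,\|x_{n+1}-z_n\|.$$

Choose $n_0\ge1$ with $Cq^{n_0+1}\le\frac12$, so that $\|x_{n_0+1}-x_1\|\ge\frac12\|x_1-x^*\|$. Sum the two inequalities over $n\le n_0$. Since $x_1$ is arbitrary, we obtain

$$\|G(x)\|\,\|x-x^*\|\le L\psi(x)\quad\text{for }\|x-x^*\|<\varepsilon, \tag{18}$$

where $\psi=F-F(x^*)$ and $L=2\cdot3^{n_0}$.

Thus $\|\nabla\log\psi(x)\|\le L/\|x-x^*\|$ on the punctured ball. Since $d\ge2$, we may integrate along great circles. It follows that the values of $\psi$ on any sphere of radius less than $\varepsilon$ about $x^*$ differ by a factor of at most $e^{\pi L}$.

By convexity, $\psi(x)/\|x-x^*\|$ is nondecreasing along rays from $x^*$ and is at most $\|G(x)\|$. For $0<\|x'-x^*\|\le\|x-x^*\|<\varepsilon$, we conclude that

$$\|G(x')\|\le L\frac{\psi(x')}{\|x'-x^*\|}\le Le^{\pi L}\frac{\psi(x)}{\|x-x^*\|}\le Le^{\pi L}\|G(x)\|.$$

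Hence $x^*$ is round, and Lemma 8 gives (i).

Finally, let $Z$ be the Borel null set on which $\nabla f$ is not differentiable. A map sends any null set of points of differentiability to a null set. The singular part of $\mu_f$ is therefore its restriction to $Z$. Up to a null set, (i) fails exactly for $c\in\nabla f(Z)$, and this set has measure $\mu_f(Z)$. ∎

## 4. Applications to Data Fitting Problems

### 4.1. LASSO with a Separable Loss

The classification and image restoration models in [1] are LASSO problems. Replacing the square by a general loss $\varphi:\mathbb R\to\mathbb R$ gives

$$\min_{x\in\mathbb R^d}\ \sum_{j=1}^m\varphi\big((Ax-b)_j\big)+\lambda\|x\|_1,\qquad\lambda>0. \tag{19}$$

This problem always has a solution. Here the criterion is elementary and needs no relation between $m$ and $d$.

**Corollary 1.** *For any $m,d\ge1$, the following are equivalent.*

(i) *$\varphi'$ is locally absolutely continuous.*

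(ii) *For almost every $(A,b)$, every run for (19) satisfies C1.*

*In this case, for almost every $(A,b)$, every run converges R-linearly.*

**Proof.** The map $P$ acts on each coordinate by $P_1=\operatorname{prox}_\varphi$. By the Banach–Zarecki theorem, (i) holds if and only if the continuous increasing function $t+\varphi'(t)$ preserves null sets. As shown before Lemma 7, this means that $P_1'\ne0$ almost everywhere. In that case $|U_0|=0$, and Theorem 2 applies.

Otherwise, $P_1'=0$ on a set of positive measure. Since $P_1$ is Lipschitz and nonconstant, $P_1'\neq0$ on another set of positive measure. Hence $\dim\ker DP=1$ on a set of positive measure. The proof of Theorem 3 used $d\ge m$ only to ensure $k\le d$, so it applies with $k=1$. ∎

**Example 1** (a nowhere Hölder gradient with linear convergence). Let $\{t_j\}$ enumerate the rationals. Put $\chi(t)=1/(t\log^2t)$ on $(0,\frac12)$ and $\chi=0$ elsewhere. Define

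$$\varphi'(t)=t+\sum_{j\ge1}2^{-j}\int_0^t\chi(s-t_j)\,ds .$$

Since $\chi$ is integrable, $\varphi'$ is locally absolutely continuous. However,

$$\varphi'(t_j+t)-\varphi'(t_j)\ge2^{-j}/|\log t|\qquad(0<t<\tfrac12).$$

Thus $\varphi'$ is not Hölder continuous of any order on any interval. Nevertheless, Corollary 1 gives C1 and linear convergence for almost all data.

**Example 2** (a Hölder gradient for which C1 fails). Given $\rho<1$, let $\mathcal C$ be a singular Cantor function on $[0,1]$ that is Hölder continuous of order $\rho$, extended by constants. Put $\varphi'(t)=t+\mathcal C(t)$. This loss is strongly convex and has a locally $\rho$-Hölder derivative. Yet (19) has runs that violate C1 on a set of data of positive measure.

### 4.2. The Role of the Dimension

The next example shows that $d\ge2$ is necessary in Theorem 4.

**Example 3.** Beurling and Ahlfors [15] constructed a singular quasisymmetric increasing homeomorphism of $\mathbb R$. Take it as $\varphi'$. Then $\mu_\varphi$ is a purely singular doubling measure. By the usual decay property of doubling measures on the line [16], there is $\eta\in(0,1)$ such that

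$$\mu_\varphi(\Delta')\le\delta\mu_\varphi(\Delta)\quad\text{for all intervals }\Delta'\subset\Delta\text{ with }|\Delta'|\le\eta|\Delta|.$$

Let $d=1$, $f=\varphi$ and $G=\varphi'-c$. For $y\ne x^*$, let $\Delta$ be the interval joining $y$ and $x^*$, so that $|G(y)|=\mu_\varphi(\Delta)$.

Suppose that $\alpha|G(y)|\le\eta|\Delta|/2$. Both trial steps then move toward $x^*$ and stay in a subinterval of length at most $\eta|\Delta|$. The left side of (3) is at most $\alpha\delta|G(y)|$, so the test holds. Consequently,

$$\Gamma(y)|G(y)|\ge\min\{\sigma|G(y)|,\ \theta\eta|y-x^*|/2\}.$$

For almost every $c$, (7) shows that the right side is at least a fixed positive multiple of $|y-x^*|$ near $x^*$. By (4), condition (iii) of Theorem 4 holds for almost every $c$. Condition (i) fails for almost every $c$, because $\mu_\varphi$ is purely singular.

In contrast, take $f(s,t)=\varphi(s)+\varphi(t)$ on $\mathbb R^2$. Then $\mu_f=\mu_\varphi\otimes\mu_\varphi$ is purely singular. By Theorem 4, condition (iii) now fails for almost every $c$.

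## 5. Conclusions

For almost all data, the step size assumption of [1] is governed by absolute continuity. Condition (N) gives both C1 and a linear rate for regularizers with at most one minimizer. It is necessary for C1 with the $\ell_1$ regularizer when $d\ge m$ or the loss is separable. Examples 1 and 2 show that Hölder continuity of order less than one is neither necessary nor sufficient. For linear perturbations in dimension at least two, the singular part of the Monge–Ampère measure accounts exactly for the failure of a locally uniform linear rate.

All of these results are finite-dimensional. Moreover, the necessity part of Theorem 4 concerns the algorithm without inertia, and rates that are uniform over nearby starting points. It does not exclude individual runs that converge quickly. Whether inertia can restore a uniform linear rate on the singular set remains open.
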